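# How Deep Must a Scheduler Look into the Buffer? The AoI-Power Tradeoff with a Finite Observation Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that sends at most $S$ packets per slot can only serve the $S$ oldest packets of a first-come-first-served buffer. Wang and Chen accordingly minimize the Age of Information (AoI) over schedulers that observe the ages of these packets and of the receiver. We ask how much is lost by not looking further. For Bernoulli arrivals, finite-state i.i.d. fading, convex power and no packet dropping, we determine the optimal AoI when the $K\ge S$ oldest packets are visible and the power budget exceeds its minimum by a small $\varepsilon$. The error is an additive constant, uniformly in $K$ and $\varepsilon$. Unless the cheapest transmissions alone can carry the traffic, every fixed window loses an explicit multiple of $\ln(1/\varepsilon)$, even with unlimited memory. The loss is then bounded exactly when $K\ge\theta^{-1}\ln(1/\varepsilon)-O(1)$, for an explicit $\theta$. On two-state channels with $S=1$, one more visible packet can reduce the optimal AoI by an arbitrarily large factor.

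**Index Terms.** Age of information, AoI-power tradeoff, head-of-line observation, partially observed queue, threshold policy.

## I. Introduction

In remote monitoring, the receiver needs a recent picture of the source. AoI, the average age of the latest delivered update, measures this requirement [2]. Over a fading channel it competes with power, because waiting for a good channel saves energy and makes the data older.

Wang and Chen [1] study this conflict when every update must be delivered in First-Come-First-Served (FCFS) order. Their scheduler observes the channel, the age at the receiver, and the ages of the $S$ oldest packets, where $S$ is the peak rate. They optimize over such schedulers by linear programming. The remaining packets cannot be sent in the current slot and are left out of the state. These packets do, however, determine whether the buffer will run dry during a later run of good channels. We ask what it is worth to see them. Two lines of work bear on this question.

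The first concerns the delay-power tradeoff when the queue length is known. Berry and Gallager [3] proved a square-root lower bound for strictly convex power. Neely [4] obtained logarithmic delay in the piecewise linear case. For integer rates and monotone stationary policies, Vineeth and Mukherji [5] identified three regimes, with delay bounded, $\Omega(\ln(1/\varepsilon))$ and $\Omega(1/\varepsilon)$. In admission control, Spencer, Sudan and Xu [6] found an exact logarithmic constant and showed that a logarithmic lookahead into the future makes the delay bounded.

The second concerns control by time in place of queue length. Heyman [10] showed that activating a server by a timer costs more than activating it by a count. The head-of-line waiting time has been used as a Markov state [7] and as a scheduling weight [8]. Recently, Steiger and Li [9] showed that, in learning-based scheduling under i.i.d. conditions, it matches the guarantees known for queue-length weights.

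To our knowledge, neither line determines the best performance available from a given number of leading packets. Our contributions, for the model of Section II, are the following.

- We find the optimal AoI near the minimum power up to an additive constant, for every window $K\ge S$ and every arrival rate $\lambda\in(0,1)$. The converse covers randomized, history-dependent policies.
- We attain this value with at most two thresholds on the age of a single packet. The policy never consults the age at the receiver.
- For two-state channels with $S=1$, we give explicit bounds showing that the ratio between the optimal AoI for windows $K$ and $K+1$ is unbounded, for every $K$.

Section II gives the model and Section III the policies. Section IV derives the tradeoff, Section V evaluates examples, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

We use the link of [1]. At the start of slot $n$, $a[n]$ packets are born, where the $a[n]$, $n\in\mathbb Z$, are i.i.d. Bernoulli with mean $\lambda\in(0,1)$. Packets born before slot 1 count as delivered. Later packets enter an infinite FCFS buffer and are never dropped. If $s[n]$ packets are sent in slot $n$, then $q[1]=a[1]$ and
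$$q[n+1]=q[n]-s[n]+a[n+1],\qquad s[n]\in\{0,\dots,\min(q[n],S)\}.$$

The channel states $c[n]\in\{1,\dots,W\}$ are i.i.d. and independent of the arrivals, and each state has positive probability. Sending $s$ packets in state $\omega$ costs a finite power $P_{\omega,s}$, which is increasing and convex in $s$, with $P_{\omega,0}=0$.

Ages are read after the arrival and before the transmission. Let $A_r[n]$ be the age of the last delivered packet. Let $A_j[n]$ be the age of the $j$th oldest buffered packet, with $A_j[n]=-1$ if $q[n]<j$.

**Definition 1:** For $S\le K\le\infty$, the *window of size $K$* is
$$\mathcal T_K=(A_K,\dots,A_1,A_r).$$
For $K=\infty$ it lists the whole buffer.

**Definition 2:** The AoI and the average power of a policy are
$$A=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E A_r[n],\qquad P=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E P_{c[n],s[n]}.$$

We usually omit the slot index, and a prime denotes the next slot. Dots denote derivatives. The letter $C$ and the symbol $O(1)$ stand for bounds that depend only on the link, and not on $K$, $\varepsilon$ or the policy.

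## III. Scheduling Policies with a Finite Window

Let $\mathcal H_n$ be generated by $\mathcal T_K[1],\dots,\mathcal T_K[n]$, by $c[1],\dots,c[n-1]$, and by an independent random seed. Let $\mathcal G_n$ be generated by $\mathcal H_n$ and $c[n]$. Note that $c[n]$ is independent of $\mathcal H_n$ and the arrival sequence taken together.

**Definition 3:** The class $\mathcal F_K$ consists of the policies for which every $s[n]$ is $\mathcal G_n$-measurable. We write $A_K^*(P_c)$ for the infimum of $A$ over the policies in $\mathcal F_K$ with $P\le P_c$.

These classes increase with $K$. The probabilistic policies of [1] are the stationary members of $\mathcal F_S$, while $\mathcal F_\infty$ sees every packet as it arrives.

Put
$$v=\min(q,K),\qquad u=\max(A_K,0),$$
with $u=0$ if $K=\infty$. Thus $v$ counts the visible packets, and $u$ counts the recent slots whose arrivals are hidden. The next lemma says that memory reveals nothing about those slots. The same independence is used in [1] and, for one packet, in [9].

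**Lemma 1:** Let $f[n]=n-u[n]$. Given $\mathcal G_n$, the variables $a[j]$, $j>f[n]$, are i.i.d. Bernoulli with mean $\lambda$. Moreover,
$$q[n]=v[n]+\sum_{j=f[n]+1}^{n}a[j].$$

*Proof:* Number the packets born from slot 1 onward. Then $f[n]$ is the smaller of $n$ and the birth slot of packet number $K+s[1]+\dots+s[n-1]$. This gives the identity and shows that $f[n]$ is nondecreasing.

Condition on the seed, the channel sequence and the arrivals before slot 1. By induction on $n$, $f[n]$ is a bounded stopping time of the arrival sequence, and the observations and actions through slot $n$ are determined by the arrivals through $f[n]$. The strong Markov property completes the proof. ∎

In particular, $X=v+\lambda u$ satisfies
$$\mathbb E[q\mid\mathcal G]=X,\qquad \operatorname{Var}(q\mid\mathcal G)\le X,\qquad \mathbb E[X'\mid\mathcal G]=X-s+\lambda,\qquad q\le X/\lambda. \tag{1}$$

For a policy with finite AoI, $\langle Y\rangle$ denotes the limit of $N^{-1}\sum_{n\le N}\mathbb EY[n]$ along a sequence of horizons on which all the averages under discussion converge. Every sequence of horizons has such a subsequence. Bounds on $\langle A_r\rangle$ and $\langle P_{c,s}\rangle$ therefore carry over to $A$ and $P$.

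We have $q\le A_r$, and $q$ rises by at most one per slot. Hence $q[N]^2/2\le\sum_{n\le N}A_r[n]$. For each policy with finite AoI, it follows that
$$\sup_N \mathbb E q[N]^2/N<\infty,\qquad \langle s\rangle=\lambda. \tag{2}$$

## IV. Optimal Tradeoff between AoI, Power and Window Size

### A. Power and AoI Analysis

Let $\beta_1<\dots<\beta_J$ be the distinct values of the increments $P_{\omega,s}-P_{\omega,s-1}$. Let $r_j(\omega)$ count the increments in state $\omega$ that are at most $\beta_j$, with $r_0=0$. The means $\mu_j=\mathbb E r_j(c)$ satisfy $0=\mu_0<\dots<\mu_J=S$. In particular, $\mu_1$ is the traffic that the cheapest transmissions can carry.

Fix $i$ with $\mu_{i-1}<\lambda\le\mu_i$, and put
$$\ell=r_{i-1}(c),\qquad r=r_i(c),\qquad P_0=\mathbb EP_{c,\ell}+\beta_i(\lambda-\mu_{i-1}).$$
We call $\lambda$ *critical* if $\lambda=\mu_i$, which forces $i<J$. In that case let $\bar r=r_{i+1}(c)$ and $\Delta=\beta_{i+1}-\beta_i$. Otherwise let $\bar r=r$ and $\Delta=0$. Set
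$$\sigma^2=\lambda(1-\lambda)+\operatorname{Var}(r),\qquad \kappa=\frac{\Delta\sigma^2}{4\lambda}.$$

For a policy with finite AoI, define
$$\delta=\langle\mathbf 1\{s<\ell\}\rangle,\qquad p=\langle(s-r)^+\rangle.$$
By (2), the excess power $\langle P_{c,s}\rangle-P_0$ is the average of $P_{c,s}-P_{c,\ell}-\beta_i(s-\ell)$. This convex function of $s$ vanishes on $[\ell,r]$. With $\gamma=\beta_i-\beta_{i-1}$, we obtain
$$\langle P_{c,s}\rangle-P_0\ge\gamma\delta+\Delta p, \tag{3}$$
$$\langle P_{c,s}\rangle-P_0\le C\delta+\Delta p\quad\text{if } s\le\bar r \text{ always}. \tag{4}$$
If $i=1$, then $\delta=0$ and we take $\gamma=1$. If $\lambda$ is critical, then (2) also gives $\langle(r-s)^+\rangle=p$.

Suppose now that $\lambda>\mu_1$, that is, $i\ge2$. Then $\ell-a$ has negative mean and is positive with positive probability. So there are unique $\theta,\eta>0$ with
$$e^{\eta}=\mathbb Ee^{\theta\ell},\qquad e^{-\eta}=1-\lambda+\lambda e^{-\theta}. \tag{5}$$
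The second equation converts packets into slots, as in the distributional form of Little's law [11]. Jensen's inequality gives $\eta<\lambda\theta$. By Lemma 1, the quantity $Z=\theta v+\eta u$ satisfies
$$\mathbb E[e^{-\theta q}\mid\mathcal G]=e^{-Z},\qquad \mathbb E[e^{-Z'}\mid\mathcal G]=e^{-Z+\theta s-\eta}. \tag{6}$$

The next lemma shows that an efficient scheduler must keep $Z$ large.

**Lemma 2:** If $\lambda>\mu_1$, every policy in $\mathcal F_K$ with finite AoI satisfies $\langle(z-Z)^+\rangle\le C\delta e^{z}$ for all real $z$.

*Proof:* Put $y=e^{z-Z}\le e^z$ and $\zeta=e^{\theta\ell-\eta}$. The variable $\zeta$ has mean one. It is not constant, because the integer $\ell$ has mean in $(0,1)$.

The function $\phi(y)=y-\ln(1+y)$ is convex, increasing and 1-Lipschitz on $[0,\infty)$. By (6),
$$\mathbb E[\phi(y')\mid\mathcal G]\ge\phi(ye^{\theta s-\eta})\ge\phi(y\zeta)-e^{z+\theta S}\mathbf 1\{s<\ell\}.$$
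Averaging over the channel gives
$$\mathbb E[\phi(y\zeta)\mid\mathcal H]-\phi(y)=g\Big(\frac y{1+y}\Big),\qquad g(t)=-\mathbb E\ln\big(1+t(\zeta-1)\big).$$
The function $g$ is strictly convex with $g(0)=\dot g(0)=0$, so it is positive and increasing on $(0,1]$. Since $\phi(y)$ is bounded, its average drift is zero. Therefore
$$g(1/2)\,\langle\mathbf 1\{Z\le z\}\rangle\le e^{z+\theta S}\delta.$$
Finally, use $(z-Z)^+\le\sum_{0\le j\le z}\mathbf 1\{Z\le z-j\}$, where $j$ runs over integers. ∎

A visible packet adds $\theta$ to $Z$ and about $1/\lambda$ to the age. The same amount of age, spent on hidden slots, adds only $\eta/\lambda<\theta$. This difference is the source of the loss.

Since a scheduler may exploit the time stamps that it sees, the conversion into age needs proof. It is given by the next two lemmas.

**Lemma 3:** For all integers $k,d\ge0$, every policy in $\mathcal F_K$ and every slot,
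$$-C\big(1+\mathbb E[(k-v)^++(d-u)^+]\big)\le\mathbb EA_r-\frac k\lambda-d\le C\big(1+\mathbb E[(v-k)^++(u-d)^+]\big).$$

**Lemma 4:** If $\lambda$ is critical, every policy in $\mathcal F_K$ with finite AoI satisfies, for all $x\ge1$,
$$|\lambda\langle A_r\rangle-\langle q\rangle|\le C(1+\sqrt{xp})+\langle(q-x)^+\rangle.$$

*Proof:* See Appendix A for both lemmas. ∎

### B. The Tradeoff and a Threshold Policy

If $\lambda>\mu_1$, define
$$B_K(L)=\frac1\lambda\min\Big(K,\frac L\theta\Big)+\frac{(L-\theta K)^+}{\eta}.$$
If $\lambda\le\mu_1$, define $B_K(L)=0$.

**Theorem 1:** There are $C,\varepsilon_0>0$, depending only on the link, such that for all $0<\varepsilon\le\varepsilon_0$ and all $S\le K\le\infty$,
$$\Big|A_K^*(P_0+\varepsilon)-\frac\kappa\varepsilon-B_K\Big(\ln\frac1\varepsilon\Big)\Big|\le C.$$

*Proof:* Appendix B proves the lower bound. Appendix C proves the upper bound, using the policy defined next. ∎

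**Definition 4:** For integers $k\ge S$ and $0\le d\le d_1$, the policy $\boldsymbol F(k,d,d_1)\in\mathcal F_k$ sends
$$s=\begin{cases}\min(\ell,q),&A_k<d,\\ r,&d\le A_k<d_1,\\ \bar r,&A_k\ge d_1.\end{cases}$$

This is the buffer partitioning of [3], [4], applied to the age of the $k$th packet. It is feasible because $A_k\ge0$ implies $q\ge S$.

The term $\kappa/\varepsilon$ is present only at the finitely many critical rates, and it does not depend on $K$. The cost of the window thus has the same form at critical and noncritical rates.

**Corollary 1:** Let $L=\ln(1/\varepsilon)$ with $\varepsilon\le\varepsilon_0$, and evaluate all optima at $P_0+\varepsilon$. If $\lambda\le\mu_1$, then $A_K^*-A_\infty^*=O(1)$. If $\lambda>\mu_1$, then
$$A_K^*-A_\infty^*=\Big(\frac\theta\eta-\frac1\lambda\Big)\Big(\frac L\theta-K\Big)^++O(1), \tag{7}$$
and the following hold as $\varepsilon\to0$.

1. A window $K(\varepsilon)$ has bounded loss if and only if $(L/\theta-K(\varepsilon))^+$ is bounded.
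2. For fixed finite $K$,
$$\frac{A_K^*-A_\infty^*}{L}\to\frac1\eta-\frac1{\lambda\theta}\ge\frac{1-\lambda}{2\lambda}.$$
3. For fixed finite $K$ and noncritical $\lambda$, $A_K^*/A_\infty^*\to\lambda\theta/\eta>1$.

*Proof:* Everything follows from Theorem 1 except the inequality in item 2. Regard $\eta$ as a function of $\theta$ through the second equation of (5). Then
$$\dot\eta=\frac{\lambda}{\lambda+(1-\lambda)e^\theta}\le\frac{\lambda}{(1+(1-\lambda)\theta/2)^2}.$$
Integrating from zero gives $\eta\le\lambda\theta/(1+(1-\lambda)\theta/2)$, which is the claim. ∎

The lower bound in item 2 does not depend on the channel. For noncritical $\lambda$, the loss is also easy to remove. When $K=\infty$, Appendix C uses $\boldsymbol F(k,0,0)$. This policy needs only the observation of [1] and the single bit $\mathbf 1\{q\ge k\}$.

### C. The Value of One More Packet

Let $S=1$ and $W=2$. A transmission costs $\beta_1$ in the good state, which has probability $\alpha<\lambda$, and $\beta_2>\beta_1$ in the bad state. Then $\ell$ is the indicator of the good state, and
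$$e^\theta=\frac{\lambda(1-\alpha)}{\alpha(1-\lambda)},\qquad e^\eta=\frac{1-\alpha}{1-\lambda}.$$

**Theorem 2:** On this link, let $1\le K<k$ be integers and let $\varepsilon_k=\gamma(\lambda-\alpha)/(e^{\theta k}-1)$. Then
$$A_k^*(P_0+\varepsilon_k)\le\frac{k+1}\lambda-1,$$
$$A_K^*(P_0+\varepsilon_k)\ge\Big(1-\frac\alpha\lambda\Big)\frac{\theta(k-K)}\eta+1-\frac{K(1-\lambda)}\lambda.$$
In particular, for fixed $K$ and $\lambda$, the ratio $A_K^*/A_{K+1}^*$ at the budget $P_0+\varepsilon_{K+1}$ tends to infinity as $\alpha\to0$.

*Proof:* Let $I_+=\mathbf 1\{s>\ell\}$ and $I_-=\mathbf 1\{s<\ell\}$. A policy with finite AoI has excess power exactly $\gamma\delta$, and $\langle I_+\rangle=\lambda-\alpha+\delta$. By (5) and (6),
$$\mathbb Ee^{-Z'}-\mathbb Ee^{-Z}=e^{-\eta}(e^\theta-1)\,\mathbb E[e^{-Z}(I_+-I_-)].$$
Hence
$$\langle e^{-Z}I_+\rangle=\langle e^{-Z}I_-\rangle\le\delta. \tag{8}$$

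Consider $\boldsymbol F(k,0,0)$ with window $k$. Here $q\le k$ and $u=0$ always. Moreover, $Z=\theta k$ when $I_+=1$, and $Z=0$ when $I_-=1$. So (8) reads $(\lambda-\alpha+\delta)e^{-\theta k}=\delta$, which says that $\gamma\delta=\varepsilon_k$. Also, $A_r$ is at most the age of the $(k+1)$th youngest packet, whose mean is $(k+1)/\lambda-1$.

Now take a policy in $\mathcal F_K$ with finite AoI and $\gamma\delta\le\varepsilon_k$. Then $\delta\le e^{-\theta k}\langle I_+\rangle$, so (8) gives $\langle(e^{\theta k-Z}-1)I_+\rangle\le0$. Since $e^y-1\ge y$ and $Z\le\theta K+\eta u$,
$$\eta\langle uI_+\rangle\ge\theta(k-K)(\lambda-\alpha).$$
A departing packet has been counted in $q$ during $A_1+1\ge u+1$ slots. Hence $\langle q\rangle\ge\lambda+\langle uI_+\rangle$. Finally,
$$A_r\ge u+v\ge\frac X\lambda-\frac{K(1-\lambda)}\lambda,$$
and $\langle X\rangle=\langle q\rangle$. This proves the lower bound. As $\alpha\to0$, $\theta$ diverges while $\eta\to-\ln(1-\lambda)$. ∎

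## V. Numerical Results

The table evaluates Theorem 2 for $\lambda=1/2$ and $K=S=1$, the window of [1]. The last column is the limit in item 3 of Corollary 1. All entries come from the formulas above.

| $\alpha$ | $k$ | $\varepsilon_k/\gamma$ | $A_k^*$ at most | $A_1^*$ at least | $\lim_{\varepsilon\to0} A_1^*/A_\infty^*$ |
|---|---|---|---|---|---|
| 0.10 | 5 | $6.8\times10^{-6}$ | 11 | 11.9 | 1.87 |
| 0.05 | 3 | $6.6\times10^{-5}$ | 7 | 8.2 | 2.29 |
| 0.05 | 5 | $1.8\times10^{-7}$ | 11 | 16.5 | 2.29 |
| 0.01 | 2 | $5.0\times10^{-5}$ | 5 | 6.5 | 3.36 |
| 0.01 | 3 | $5.0\times10^{-7}$ | 7 | 13.1 | 3.36 |

In each row, a rule that only counts packets has a smaller AoI than every scheduler with the observation of [1] and the same budget. These budgets are very close to $P_0$. We make no claim about the size of the loss at generous budgets.

## VI. Conclusions

For lossless FCFS updating with Bernoulli arrivals over a finite-state i.i.d. channel, we determined the AoI-power tradeoff near the minimum power for every window $K\ge S$, up to an additive constant. When $\lambda>\mu_1$, the depth to which a scheduler must look is $\theta^{-1}\ln(1/\varepsilon)$, which grows without bound as the budget tightens. Packets that cannot yet be sent matter because a backlog that is known protects against an empty buffer better than a backlog that is only expected.

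## Appendix A: The Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Fix a slot. List the ages of all packets, giving future packets negative ages, as
$$\dots<\tau_{-1}<\tau_0<d\le\tau_1<\tau_2<\cdots.$$
Then $\mathbb E\tau_{k+1}=d-1+(k+1)/\lambda$. The gap $\tau_1-\tau_0$ has mean $2/\lambda-1$. The other gaps are i.i.d. geometric with mean $1/\lambda$. Put
$$M=\sup_{j\in\mathbb Z}\Big(|\tau_j-\tau_{k+1}|-\frac2\lambda|j-k-1|\Big)\ge0.$$
This is at most $\tau_1-\tau_0$ plus the suprema of two random walks whose steps are geometric variables minus $2/\lambda$. The steps have negative mean and an exponential moment, so $\mathbb EM\le C$.

The last delivered packet is the $(v+1)$th youngest among those of age at least $u$. At most one packet is born per slot, so
$$A_r=\tau_{v+1+m}\quad\text{with}\quad-(d-u)^+\le m\le(u-d)^+.$$
For every $j$ simultaneously,
$$-M-\frac2\lambda(k+1-j)^+\le\tau_j-\tau_{k+1}\le M+\frac2\lambda(j-k-1)^+.$$
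Substitute $j=v+1+m$ and take expectations. ∎

*Proof of Lemma 4.* Let $T_j$ be the age of the $j$th youngest packet born so far, and put $V_j=\lambda(T_j+1)-j$. In each slot, $(V_j)_{j\ge1}$ is a centered random walk whose steps have all moments. Its law does not depend on the slot or the policy. Since $\mathbb EV_j^8\le Cj^4$, the variable $\Xi=\sup_j|V_j|/j^{2/3}$ satisfies
$$\mathbb E\Xi^8\le C\sum_jj^{-4/3}<\infty.$$

We have $A_r=T_{q+1}$. It therefore suffices to bound the average of
$$Y=V_{q+1}=\lambda A_r-q+\lambda-1.$$

Let $\Phi=\sum_{j=1}^qV_j$. In one slot the $s$ oldest terms leave. Each remaining term changes by $\lambda-a'$, and a new packet contributes $\lambda-1$. Thus
$$\Phi'-\Phi=-\sum_{j=q-s+1}^qV_j+(q-s)(\lambda-a')-(1-\lambda)a'.$$
By Hölder's inequality and (2),
$$\mathbb E|\Phi[N]|\le\|\Xi\|_6\,(\mathbb Eq[N]^2)^{5/6}=o(N).$$
As $a'$ is independent of $q-s$, we get $\big\langle\sum_{j=q-s+1}^qV_j\big\rangle=-\lambda(1-\lambda)$.

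Each term of this sum differs from $Y$ by at most
$$S+\lambda(T_{q+1}-T_{q-s+1})=S+\lambda(A_r+1-A_r').$$
By telescoping, the average of the right side is at most $S+\lambda$. Hence $|\langle sY\rangle|\le C$. Since $r$ is independent of $Y$ and has mean $\lambda$,
$$\lambda|\langle Y\rangle|\le C+\langle|r-s|\,|Y|\rangle.$$

On $\{q\le2x\}$, we have $|Y|\le\max_{j\le2x+1}|V_j|$, whose second moment is at most $Cx$ by Doob's inequality. Also $\langle(r-s)^2\rangle\le2Sp$. By Cauchy–Schwarz, this event contributes at most $C\sqrt{xp}$.

On $\{q>2x\}$, Young's inequality gives
$$|r-s|\,|Y|\le S\,\Xi\,(2q)^{2/3}\le\frac{\lambda q}2+C\Xi^3\le\lambda(q-x)^++C\Xi^3.$$
Adding the two contributions proves the lemma. ∎

## Appendix B: The Proof of Theorem 1, Lower Bound

**Parameters.** For $L\ge0$ and $i\ge2$, set
$$k=\min(K,\lfloor L/\theta\rfloor),\qquad d=\lfloor(L-\theta K)^+/\eta\rfloor. \tag{9}$$
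Then $z_0=\theta k+\eta d$ lies in $[L-\theta,L]$. For $i=1$, (9) is understood to mean $k=S$ and $d=0$. In both cases $x_0=k+\lambda d$ satisfies
$$x_0/\lambda=B_K(L)+O(1),\qquad x_0\le C(1+L). \tag{10}$$

Take $L=\ln(1/\varepsilon)$ and a policy in $\mathcal F_K$ with finite AoI and power at most $P_0+\varepsilon$. By (3),
$$\gamma\delta+\Delta p\le\varepsilon. \tag{11}$$

Let $D=(k-v)^++(d-u)^+$, and suppose that $i\ge2$. If $v<k$, then $u=0$. If $u<d$, then $d>0$ and so $k=K\ge v$. Thus $D>0$ implies both $v\le k$ and $u\le d$, and consequently
$$\eta D\le(z_0-Z)^+\le(L-Z)^+.$$
For $j\ge0$, put $D_j=(L-j-Z)^+/\eta$. Lemma 2 gives
$$D\le C(1+j)+D_j,\qquad\langle D_j\rangle\le Ce^{-j}\delta/\varepsilon. \tag{12}$$
For $i=1$ we have $D\le S$, so (12) holds with $D_j=0$.

**Case 1: $\lambda$ is not critical.** By (11) and (12) with $j=0$, $\langle D\rangle\le C$. Lemma 3 gives $\langle A_r\rangle\ge x_0/\lambda-C$. By (10), this is the claim.

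**Case 2: $\lambda$ is critical.** Write
$$q'-q=(a'-r)+(r-s).$$
The first summand is independent of $q$, with mean zero and variance $\sigma^2$. Also
$$|(q'-q)^2-(a'-r)^2|\le C|r-s|. \tag{13}$$
Let $h$ have a 2-Lipschitz second derivative, and suppose that $\mathbb E|h(q[n])|$ is bounded in $n$. Its average drift is zero, so Taylor's formula gives
$$\Big|\frac{\sigma^2}2\langle\ddot h(q)\rangle+\langle\dot h(q)(r-s)\rangle\Big|\le C\big(1+\langle|\ddot h(q)|\,|r-s|\rangle\big). \tag{14}$$

Put $b=\Delta\sigma^2/(2\varepsilon)$ and $x_1=x_0+b$. For small $\varepsilon$, (10) and (11) give $x_0\le b$ and $x_1p\le C$. We use $h(y)=((x_1-y)^+)^3/3$, a choice suggested by barrier control of Brownian motion [13]. Since $0\le\ddot h(q)\le2x_1$, (14) yields
$$\sigma^2\langle(x_1-q)^+\rangle\le\langle\psi(q)(r-s)^+\rangle+C,\qquad\psi(y)=((x_1-y)^+)^2. \tag{15}$$

We claim that
$$\mathbb E[\psi(q)\mid\mathcal G]\le\psi(X)+x_1+1.$$
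As $\dot\psi$ is 2-Lipschitz, (1) bounds the left side by $\psi(X)+X$. This settles the case $X\le x_1+1$. If $v\ge x_1$, the left side is zero. In the remaining case, delete Bernoulli summands from $q$ in Lemma 1 until its conditional mean lies in $[x_1,x_1+1]$. This can only increase $\psi(q)$, and the same variance bound then gives $x_1+1$.

Next, $(x_0-X)^+\le\min(D,b)$, so $\psi(X)\le b^2+3bD$. The factor $(r-s)^+$ is $\mathcal G$-measurable. Hence (12) and (15) give
$$\sigma^2\langle(x_1-q)^+\rangle\le b^2p+Cbe^{-j}\delta/\varepsilon+C(1+j).$$
Because $1/\varepsilon$ is a fixed multiple of $b$, a constant $j$ makes the middle term at most $b^2\gamma\delta/\Delta$. By (11), the right side is then at most
$$b^2\varepsilon/\Delta+C=\sigma^2b/2+C.$$
Therefore $\langle\min(q,x_1)\rangle\ge x_0+b/2-C$. Lemma 4 with $x=x_1$ now gives
$$\lambda\langle A_r\rangle\ge\langle q\rangle-\langle(q-x_1)^+\rangle-C\ge x_0+b/2-C.$$
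Since $b/(2\lambda)=\kappa/\varepsilon$, the bound follows from (10). ∎

## Appendix C: The Proof of Theorem 1, Upper Bound

Consider $\boldsymbol F(k,d,d_1)$. In this appendix, $v,u,f,X,Z,\mathcal H,\mathcal G$ refer to the window $k$. Put
$$x_0=k+\lambda d,\qquad x_1=k+\lambda d_1,\qquad w=(X-x_1)^+,$$
and $z_0=\theta k+\eta d$ if $i\ge2$. The *lower zone* is $\{A_k<d\}=\{X<x_0\}$. The *upper zone* is $\{A_k\ge d_1\}=\{X\ge x_1\}$. Let $\pi_-$ and $\pi_+$ be their average probabilities.

**Lemma 5:** The policy has finite AoI, and each moment of $q[n]$ is bounded in $n$. With $C$ independent of $k,d,d_1$,
$$\langle w+w^2\rangle\le C\pi_+,\qquad\text{and}\qquad\delta\le Ce^{-z_0}\pi_-\ \text{ if } i\ge2.$$

*Proof:* If $v=k$, then $v'\le v$ and $u'\le u+1$. If $v<k$, then $v'\le v+1$ and $u'=0$. So $X'-X\le1$. Moreover,
$$X'-X=\lambda-s+\sum_{j=f+1}^{f'}(a[j]-\lambda),$$
and $f'-f$ is at most the time needed for $S$ further arrivals after slot $f$. By Lemma 1, $\mathbb E[(X'-X)^2\mid\mathcal H]\le C$.

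In the upper zone, $\mathbb E[X'-X\mid\mathcal H]=\lambda-\mathbb E\bar r<0$. We follow the exponential drift method of [12]. Since $e^y\le1+y+y^2$ for $y\le1$, there are constants $t,\rho\in(0,1)$ such that $\mathbb E[e^{t(X'-X)}\mid\mathcal H]\le\rho$ in that zone. Thus $G=e^{tw}\mathbf 1\{X\ge x_1\}$ satisfies
$$\mathbb EG'\le\rho\,\mathbb EG+e\Pr\{X'\ge x_1\}.$$
It follows that $\mathbb EG[n]$ is bounded and $\langle G\rangle\le C\pi_+$. This proves the bound on $w$. The moments of $q$ are bounded by (1), and the AoI is finite by Lemma 3.

Now let $i\ge2$ and $H=e^{-Z}\mathbf 1\{A_k<d\}$. In the lower zone, $s\le\ell$. The event $s<\ell$ requires $q<S$, and there $H\ge e^{-\theta S}$. By (5) and (6), for a constant $\nu>0$,
$$\mathbb E[e^{-Z'};A_k<d]=\mathbb E[He^{\theta s-\eta}]\le\mathbb EH-\nu\Pr\{s<\ell\}. \tag{16}$$

It remains to treat the entry event $\mathcal E=\{A_k[n]\ge d>A_k[n+1]\}$. Suppose that $A_k[n]\ge d$, so that $f[n]\le n-d$. Then $\mathcal E$ occurs exactly when fewer than $s[n]$ packets are born in slots $f[n]+1,\dots,n+1-d$. Given $\mathcal G_n$, this is independent of the arrivals in the $d$ slots $n+2-d,\dots,n+1$. Furthermore, $q[n+1]$ is at least $k-S$ plus the number of those arrivals. Since $\mathcal E\in\mathcal G_{n+1}$, (6) gives
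$$\mathbb E[e^{-Z'};\mathcal E]=\mathbb E[e^{-\theta q'};\mathcal E]\le e^{\theta S-z_0}\Pr(\mathcal E).$$
Adding (16), we obtain
$$\mathbb EH'\le\mathbb EH-\nu\Pr\{s<\ell\}+e^{\theta S-z_0}\Pr\{A_k'<d\}.$$
Averaging over time proves the bound on $\delta$. ∎

Let $L=\ln(1/\varepsilon)$. For small $\varepsilon$, the choices below have $S\le k\le K$, so the policy belongs to $\mathcal F_K$.

**Case 1: $\lambda$ is not critical.** Choose $k,d$ by (9) with $L+j$ in place of $L$, and put $d_1=d$. By (4) and Lemma 5, the excess power is at most $Ce^{-j}\varepsilon$, and it is zero if $i=1$. A constant $j$ therefore meets the budget.

We have $v\le k$ and $(u-d)^+=w/\lambda$. Lemmas 3 and 5 and (10) give
$$\langle A_r\rangle\le x_0/\lambda+C\le B_K(L+j)+C\le B_K(L)+C,$$
because $B_K$ is Lipschitz uniformly in $K$.

**Case 2: $\lambda$ is critical.** Choose $k,d$ by (9), and let $b=x_1-x_0=\lambda(d_1-d)$, to be fixed shortly. We have $s>r$ only in the upper zone and $s<r$ only in the lower zone. The current channel is independent of the zone, so
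$$p=(\mu_{i+1}-\mu_i)\pi_+,\qquad p\ge(\mu_i-\mu_{i-1})\pi_-.$$
Lemma 5 then gives
$$\langle w+w^2\rangle\le Cp,\qquad\delta\le C\varepsilon p. \tag{17}$$

The average drift of $q^2$ is zero. Together with (1) and (13), this yields
$$2bp\le2\langle X(s-r)\rangle=2\langle q(s-r)\rangle=\langle(q'-q)^2\rangle\le\sigma^2+Cp.$$
So $p\le\sigma^2/(2b-C)$ for large $b$. By (4) and (17), the excess power is at most
$$\frac{(\Delta+C\varepsilon)\sigma^2}{2b-C}.$$
This is at most $\varepsilon$ once $b\ge\Delta\sigma^2/(2\varepsilon)+C_1$, for a suitable constant $C_1$. Take the smallest such $d_1$. Then
$$\frac b{2\lambda}=\frac\kappa\varepsilon+O(1),\qquad x_1p\le C.$$

Apply (14) to a cubic $h$ with $\dot h(y)=(y-x_0)(y-x_1)$. The right side of (14) is bounded, since $|\ddot h(q)|\le2(q+x_1)$ and
$$\langle q|r-s|\rangle=\langle X|r-s|\rangle\le2x_1p+S\langle w\rangle\le C.$$
Thus
$$\sigma^2\big(\langle q\rangle-x_0-b/2\big)\le\langle\dot h(q)(s-r)\rangle+C.$$
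Now $\mathbb E[\dot h(q)\mid\mathcal G]=\dot h(X)+\operatorname{Var}(q\mid\mathcal G)$. This is nonnegative in the lower zone, where $s\le r$. In the upper zone it is at most $w^2+bw+w+x_1$. By (17),
$$\langle\dot h(q)(s-r)\rangle\le C(1+b)p+x_1p\le C.$$
Hence $\langle q\rangle\le x_0+b/2+C$.

Finally, use Lemma 4 with $x=x_1/\lambda$. By (1), $(q-x)^+\le w/\lambda$. Therefore
$$\langle A_r\rangle\le\frac{x_0}\lambda+\frac b{2\lambda}+C\le B_K(L)+\frac\kappa\varepsilon+C.\qquad∎$$
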